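\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zz}{\boldsymbol{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Which belief systems can be settled by an undirected communication network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a nonlinear model of belief formation on $N_o$ topics, a shared belief system can make the beliefs of all agents oscillate. We ask which belief systems can be settled, meaning that some undirected, signed, unweighted communication graph gives the model a stable equilibrium at all high levels of attention. For sigmoidal saturations whose ratio of heights avoids finitely many values, we prove that a belief system can be settled for every choice of positive gains if and only if it passes a test made of at most $N_o/2$ linear programs. If it passes, a connected graph of cooperative agents suffices. If it fails, then for generic proportional gains and on every graph of the above kind, almost no trajectory converges at high attention. We also identify explicit classes of belief systems of both types.
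\end{abstract}

\section{Introduction}

A belief system can keep those who hold it in permanent motion. If support for one topic promotes a second, and support for the second undermines the first, then every position on the two is under pressure to change. The same can happen to robots that share a set of constraints among tasks. A designer who cannot alter the constraints can often still choose who communicates with whom. Can a well-chosen network of reciprocal relationships always bring the group to rest?

Bizyaeva, Franci, and Leonard \cite{osc,multi} extend the nonlinear opinion dynamics of \cite{tunable} to agents with a shared belief system. They show that a belief system with complex leading eigenvalues can make the neutral state lose stability in a Hopf bifurcation as attention grows. Their results concern a given pair of graphs, small beliefs, and attention near its critical value. Our question concerns all equilibria on undirected graphs of all sizes, and that local analysis does not decide it.

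The quenching of oscillations by coupling is known as oscillation death \cite{ermentrout,koseska}. It is usually analyzed for a prescribed network, such as a nonlocally coupled ring \cite{schneider}. In the opposite direction, Nozari, Planas, and Cort\'es \cite{nozari} give conditions under which a given linear-threshold network has no stable equilibrium. We know of no earlier criterion that decides from the belief system alone whether a quenching network exists.

We make three contributions. All of them assume positive gains and sigmoidal saturations whose ratio of heights $\kappa$ avoids finitely many values (Assumption~\ref{ass}). 1) We characterize, by a test based on linear programming, the belief systems that can be settled by an undirected graph for every choice of gains. Those that pass are settled by cooperative agents. Those that fail oscillate at high attention on every undirected signed unweighted graph, when the gains are proportional and generic. 2) We show that $\kappa=1$ is a sharp threshold. Above it every belief system passes. Below it the negative cycle on two topics fails, while every longer negative directed cycle passes. 3) We show that the obstruction comes from reciprocity, since a directed graph can settle any belief system. For rational $\kappa<1$ the test runs in polynomial time, whereas deciding whether an isolated agent settles is NP-complete.

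Section~\ref{sec:prelim} collects notation and two known results, and Section~\ref{sec:model} recalls the model. The test and the main theorem are in Section~\ref{sec:main}. Section~\ref{sec:classes} treats classes of graphs, and Section~\ref{sec:ex} works through examples.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Notation}

Scalar functions act entrywise on vectors and matrices. We write $\one$ for the vector of ones and $\|\cdot\|$ for the maximum norm and its induced matrix norm. A \emph{sign vector} is an element of $\{-1,1\}^n$. A real square matrix $G$ is \emph{dominant} if $G_{jj}\ge\sum_{l\ne j}|G_{jl}|$ for all $j$. Equivalently,
\begin{equation}\label{eq:dom}
x_j(Gx)_j\ge0\quad\text{for all $j$ and all sign vectors $x$.}
\end{equation}
If $W$ is symmetric and $\Omega$ is skew-symmetric, then for any vectors $v_1,\dots,v_m$,
\begin{equation}\label{eq:recip}
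\sum_i\Big(\sum_kW_{ik}v_k\Big)^T\Omega\, v_i=0,
\end{equation}
because exchanging $i$ and $k$ reverses the sign of the sum. The countable field generated by a real number $\kappa$ is $\mathbb{Q}(\kappa)$.

\subsection{Signed graphs}

We identify a graph with its adjacency matrix $A$, which has zero diagonal. Its entries lie in $\{0,1,-1\}$ unless we call the graph \emph{weighted}, in which case they are arbitrary real numbers. The graph is \emph{undirected} if $A=A^T$ and \emph{cooperative} if no entry is negative. Nodes $j,l$ are a \emph{contradictory pair} if $A_{jl}A_{lj}<0$. In a graph with no such pair, three nodes form a \emph{positive triangle} if the three entries of $A+A^T$ that join them have a positive product.

\subsection{Two known results}

\begin{proposition}[Stiemke \cite{stiemke}]\label{prop:stiemke}
Let $f_1,\dots,f_s$ be linear functionals on a finite-dimensional real vector space. Either $\sum_\nu c_\nu f_\nu=0$ for some $c_1,\dots,c_s>0$, or there is a point at which all $f_\nu$ are nonnegative and some $f_\nu$ is positive.
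\end{proposition}

An equilibrium is \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part. The next statement is the avoidance theorem of \cite{lee}, applied to the time-one map. It does not require equilibria to be isolated.

\begin{proposition}\label{prop:avoid}
For a smooth, globally Lipschitz vector field on $\R^N$, the initial conditions whose trajectories converge to a linearly unstable equilibrium form a set of measure zero.
\end{proposition}

\section{Belief formation model}\label{sec:model}

There are $N_a$ agents with communication graph $A_a$, and $N_o$ topics with belief system graph $A_o$. Topic $j$ \emph{depends} on topic $l$ if $(A_o)_{jl}\ne0$. The vector $\Zz_i\in\R^{N_o}$ collects the beliefs $z_{ij}$ of agent $i$. The model of \cite{osc} can be written as
\begin{equation}\label{eq:model}
\dot\Zz_i=-d\,\Zz_i+u\big(S_1(p_i)+A_oS_2(q_i)\big),
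\end{equation}
where $p_i=\sum_kP_{ik}\Zz_k$, $q_i=\sum_kQ_{ik}\Zz_k$, and
\[
P=\alpha I+\gamma A_a,\qquad Q=\beta I+\delta A_a .
\]
Here $d>0$ is the resistance and $u>0$ is the attention. The gains $\alpha,\beta,\gamma,\delta$ are positive throughout. We call them \emph{proportional} if $\alpha\delta=\beta\gamma$, so that $Q=(\delta/\gamma)P$. The gains in all multi-topic examples of \cite{osc} are proportional.

\begin{assumption}\label{ass}
For $r=1,2$, the function $S_r$ is smooth, odd, and bounded, $S_r'(0)=1$, and $S_r'$ is positive and nonincreasing on $[0,\infty)$. With heights $k_r=\sup S_r$, the ratio $\kappa=k_1/k_2$ is different from $1$, and the matrix
\[
B=\kappa I+A_o
\]
is nonsingular.
\end{assumption}

This assumption is in force from now on. For a given belief system it excludes at most $N_o+1$ values of $\kappa$, and it never excludes a rational value that is not an integer. The ratio $\kappa$ compares the largest possible effect of same-topic information with that of information on one other topic. Since $yS_r'(y)\le2(S_r(y)-S_r(y/2))$ for $y>0$,
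\begin{equation}\label{eq:tail}
yS_r'(y)\to0\quad\text{as }y\to\infty .
\end{equation}

Both adjacency matrices have zero diagonal, so at every state the Jacobian $J$ of \eqref{eq:model} satisfies
\begin{equation}\label{eq:trace}
\tr J=-dN_aN_o+u\alpha\sum_{i,j}S_1'(p_{ij}).
\end{equation}
At the neutral state $\Zz=0$ its eigenvalues are $-d+u(\alpha+\gamma\lambda+\beta\mu+\delta\lambda\mu)$, where $\lambda$ and $\mu$ run over the eigenvalues of $A_a$ and $A_o$ \cite[Proposition IV.1]{osc}. The neutral state is therefore linearly unstable exactly when $u$ exceeds a critical value $u^*$, and $u^*\le d/\alpha$ by \eqref{eq:trace}.

We say that a communication graph \emph{settles} the belief system if \eqref{eq:model} has a locally exponentially stable equilibrium for all sufficiently large $u$. In the spirit of \cite{nozari}, we say that \eqref{eq:model} \emph{oscillates} at a given $u$ if all of its equilibria are linearly unstable. Trajectories are always bounded, and in this case almost none of them converges, by Proposition~\ref{prop:avoid}. They need not be periodic.

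\section{Settling and oscillations at high attention}\label{sec:main}

We first relate stable equilibria to sign patterns. If the entries of $p_i$ and $q_i$ are large and have the signs $x_i$, then \eqref{eq:model} draws $\Zz_i$ towards $(uk_2/d)Bx_i$. The group can rest if these beliefs reproduce the signs that generated them.

\begin{lemma}[Saturated equilibria]\label{lem:sat}
Let $w=\max\{\|P\|,\|Q\|\}$.

1) For each $\theta>0$ there is a constant $c_\theta$, independent of the communication graph, with the following property. If $uw\ge c_\theta$ and sign vectors $x_1,\dots,x_{N_a}$ satisfy
\begin{equation}\label{eq:margin}
x_{ij}\sum_kW_{ik}(Bx_k)_j\ge\theta w
\end{equation}
for all $i,j$ and for both $W=P$ and $W=Q$, then \eqref{eq:model} has a non-neutral, locally exponentially stable equilibrium.

2) Suppose that $Q$ is a positive multiple of $P$ and that \eqref{eq:model} fails to oscillate for arbitrarily large values of $u$. Then there are sign vectors with $x_{ij}\sum_kP_{ik}(Bx_k)_j\ge0$ for all $i,j$.
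\end{lemma}

\begin{proof}
1) Put $\Zz=(uk_2/d)\zeta$ and $s=uk_2w/d$. Then $\dot\zeta=d(\Phi(\zeta)-\zeta)$ with $\Phi_i=(S_1(p_i)+A_oS_2(q_i))/k_2$. On the cube $\max_i\|\zeta_i-Bx_i\|\le\theta/2$, both $x_{ij}p_{ij}$ and $x_{ij}q_{ij}$ are at least $s\theta/2$. On this cube, therefore,
\begin{align*}
\|\Phi_i-Bx_i\|&\le (N_o/k_2)\max_r\big(k_r-S_r(s\theta/2)\big),\\
\|D\Phi\|&\le (N_o/k_2)\max_r\, sS_r'(s\theta/2).
\end{align*}
Both bounds tend to zero as $s\to\infty$, the second by \eqref{eq:tail}. For large $s$, the map $\Phi$ sends the cube into itself with $\|D\Phi\|\le1/2$. Its fixed point is an equilibrium with all $p_{ij}\ne0$, and the eigenvalues of $d(D\Phi-I)$ there have real part at most $-d/2$.

2) Take a sequence $u\to\infty$ and equilibria that are not linearly unstable. Then $\tr J\le0$, so \eqref{eq:trace} gives $S_1'(p_{ij})\le dN_aN_o/(u\alpha)$ for all $i,j$. Hence $|p_{ij}|\to\infty$. Pass to a subsequence on which $x_i=\sign p_i$ is constant. Since $q_i$ is a fixed positive multiple of $p_i$, the equilibrium equations give $d\Zz_i/(uk_2)\to Bx_i$. Divide the inequality $x_{ij}p_{ij}>0$ by $uk_2/d$ and take the limit.
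\end{proof}

The idea behind part 2), that self-excitation at high gain forces stable states to saturate, is familiar from neural networks \cite{hirsch}.

Lemma~\ref{lem:sat} suggests a static problem. A \emph{settlement} of a nonsingular matrix $F\in\R^{n\times n}$ consists of sign vectors $x_1,\dots,x_m$, for some $m\ge1$, and a real symmetric matrix $W$ such that
\begin{equation}\label{eq:settlement}
\sign y_i=x_i\ \text{ for all }i,\quad\text{where }y_i=\sum_kW_{ik}Fx_k .
\end{equation}
A \emph{twist} of $F$ is a skew-symmetric matrix $\Omega\ne0$ such that $\Omega F$ is dominant. A twist fixes a sense of rotation in belief space. By \eqref{eq:dom}, each signed area $y_i^T\Omega Fx_i$ between an input and the response to it is nonnegative. By \eqref{eq:recip}, reciprocity forces these areas to sum to zero. The next proposition shows that this is the only obstruction.

\begin{proposition}[Twists and settlements]\label{prop:twist}
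Let $F\in\R^{n\times n}$ be nonsingular.

1) If $F$ has no twist, then it has a settlement.

2) If $F$ has a twist $\Omega$ and every vector in $\ker\Omega$ has a zero entry, then $F$ has no settlement.

3) If $F$ has a twist $\Omega$ and some $v\in\ker\Omega$ has no zero entry, then $\ker(\Omega F)$ has a basis formed by the columns of a matrix $R\in\{0,1,-1\}^{n\times n'}$ with exactly one nonzero entry in each row, where $1\le n'\le n-2$. The matrix $R^TFR$ is nonsingular, and it has a settlement if and only if $F$ does.
\end{proposition}

\begin{proof}
1) On the space of skew-symmetric matrices, consider the functionals $\Omega\mapsto x_j(\Omega Fx)_j$, one for each sign vector $x$ and each $j$. By \eqref{eq:dom}, the second alternative of Proposition~\ref{prop:stiemke} would give a twist. So some combination with coefficients $c_{x,j}>0$ vanishes. Define $y_x$ by $(y_x)_j=c_{x,j}x_j$. Then $\sign y_x=x$, and $\sum_xy_x^T\Omega Fx=0$ for every skew-symmetric $\Omega$.

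Let $Y$ and $V$ be the $2^n\times n$ matrices with rows $y_x^T$ and $(Fx)^T$. The last identity says that $Y^TV=V^TY$. The matrix $V$ has full column rank, so it has a left inverse $U$. Following \cite{khatri}, set
\[
W=YU+U^TY^T-U^TY^TVU .
\]
This matrix is symmetric and $WV=Y$, which is \eqref{eq:settlement}.

2) Let $G=\Omega F$ and consider any settlement. By \eqref{eq:recip},
\[
0=\sum_iy_i^TGx_i=\sum_{i,j}|y_{ij}|\,x_{ij}(Gx_i)_j .
\]
All terms are nonnegative and no $y_{ij}$ vanishes, so
\begin{equation}\label{eq:kernel}
Gx_i=0\quad\text{for all }i .
\end{equation}
Then $\Omega y_1=\sum_kW_{1k}Gx_k=0$, although $y_1$ has no zero entry. This contradicts the hypothesis.

3) Let $G=\Omega F$, $M=\diag(\sign v)$, $\Pi=\diag(|v|)$, and $L=MGM$. The matrix $L$ is dominant, and $|v|^TL=v^T\Omega FM=0$. Its row sums are nonnegative and $|v|^TL\one=0$, so they all vanish. Dominance then forces $L_{jl}\le0$ for $j\ne l$.

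Send the flow $|v_j||L_{jl}|$ from node $j$ to node $l\ne j$. The inflow and the outflow at $j$ both equal $|v_j|L_{jj}$, so every edge with positive flow lies on a directed cycle of such edges. Hence $L$ is block diagonal, with strongly connected blocks $C_1,\dots,C_{n'}$. By the maximum principle, $\ker L$ is spanned by their indicator vectors $\one_{C_a}$. The vectors $\Pi\one_{C_a}$ lie in $\ker L^T$, and they span it because the two kernels have the same dimension.

Let $R$ have the columns $M\one_{C_a}$. Then $\ker G=\range R$ and $\ker G^T=\range\Pi R$. Also $n-n'=\operatorname{rank}\Omega\ge2$. Since $F$ is nonsingular and $G^T=-F^T\Omega$,
\[
F\ker G=\ker\Omega=\ker G^T .
\]
Thus $FR=\Pi RF'$ for a nonsingular matrix $F'$. It follows that $R^TFR=(R^T\Pi R)F'$, where $R^T\Pi R$ is diagonal with positive diagonal entries. So $R^TFR$ is nonsingular, and for all $\eta\in\R^{n'}$,
\[
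\sign(FR\eta)=R\sign(F'\eta)=R\sign(R^TFR\eta).
\]
The derivation of \eqref{eq:kernel} holds for any twist, so every settlement of $F$ has $x_i=R\xi_i$ for sign vectors $\xi_i$. Taking $\eta=\sum_kW_{ik}\xi_k$ shows that the vectors $R\xi_i$ and $W$ form a settlement of $F$ exactly when the $\xi_i$ and $W$ form a settlement of $R^TFR$.
\end{proof}

The proof borrows two ideas from game theory. Part 1) parallels the duality proof that correlated equilibria exist \cite{hart}. Part 3) parallels Myerson's dual reduction \cite{myerson}, in which a dual solution defines a Markov chain whose recurrent classes are merged. Dominant matrices are also standard multipliers for repeated monotone nonlinearities \cite{damato}.

Proposition~\ref{prop:twist} defines the \emph{twist test}. Start with $F=B$ and look for a twist. In case 1) the belief system \emph{passes}, and in case 2) it \emph{fails}. In case 3), replace $F$ by $R^TFR$, which merges topics whose signs are locked together, and repeat. The test terminates because the dimension drops. Whichever twists are chosen, the belief system passes if and only if $B$ has a settlement.

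\begin{theorem}[Settling or oscillation]\label{thm:main}
Consider \eqref{eq:model} under Assumption~\ref{ass}.

1) Suppose that the belief system passes the twist test. For any gains and any $u_0>0$, there is a connected, cooperative, undirected communication graph on which \eqref{eq:model} has a non-neutral, locally exponentially stable equilibrium for every $u\ge u_0$.

2) Suppose that it fails, that the gains are proportional, and that $\alpha/\gamma\notin\mathbb{Q}(\kappa)$. Then on every undirected communication graph, \eqref{eq:model} oscillates for all sufficiently large $u$.

3) The test solves at most $N_o/2$ linear programs. For rational $\kappa$ it runs in polynomial time.

In particular, the belief system passes if and only if for every choice of gains some undirected graph settles it.
\end{theorem}

The proof is in the Appendix. The verdict depends on the saturations only through $\kappa$, and antagonistic relationships do not enlarge the class of belief systems that can be settled for all gains. The stability in 1) is local, so the equilibrium may coexist with oscillations. We do not know whether the restrictions on the gains in 2) can be dropped in general. Proposition~\ref{prop:osc} relaxes them for an explicit class.

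\section{Graph properties that permit or prevent settling}\label{sec:classes}

Many belief systems pass the test in its first round.

\begin{proposition}[Belief systems that can be settled]\label{prop:pass}
The belief system passes the twist test in each of the following cases: 1) $\kappa>1$; 2) $A_o$ has no contradictory pair, and whenever $l$ depends on $j$ but $j$ does not depend on $l$, topic $j$ depends on some $m$ such that $j,l,m$ is not a positive triangle.

Moreover, for fixed rational $\kappa<1$, the fraction of all belief systems on $N_o$ topics that pass tends to one as $N_o\to\infty$.
\end{proposition}

\begin{proof}
It suffices to find a symmetric $\Sigma$ such that $H=B\Sigma$ satisfies
\begin{equation}\label{eq:peak}
H_{jj}>|H_{jl}|\quad\text{for all }l\ne j .
\end{equation}
Indeed, suppose that $\Omega$ is a twist and let $G=\Omega B\ne0$. Then $\sum_{j,l}H_{jl}G_{jl}=\tr(\Sigma B^T\Omega B)=0$. But by \eqref{eq:peak} and dominance, each nonzero row of $G$ makes a positive contribution to this sum.

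1) Take $\Sigma=I$.

2) We may assume $\kappa<1$. Let $\Sigma^0=\sign(B+B^T)$ and $H^0=B\Sigma^0$. As there is no contradictory pair, $\Sigma^0_{jm}=\sign B_{jm}$ whenever $B_{jm}\ne0$. Therefore $H^0_{jj}=\sum_m|B_{jm}|\ge|H^0_{jl}|$.

Suppose that equality holds for some $l\ne j$. Then the products $B_{jm}\Sigma^0_{ml}$ with $B_{jm}\neq0$ are all nonzero and have one sign. Taking $m=j$ shows that this sign is $\Sigma^0_{jl}\ne0$. If $B_{jl}=0$, then $l$ depends on $j$, and $j,l,m$ is a positive triangle for every $m$ on which $j$ depends. The hypothesis excludes this, so $B_{jl}=\sign H^0_{jl}$.

Now take $\Sigma=\Sigma^0-\varepsilon I$ with small $\varepsilon>0$. This lowers each diagonal entry of $H^0$ by $\varepsilon\kappa$, and it lowers $|H^0_{jl}|$ by $\varepsilon$ in every case of equality. Hence \eqref{eq:peak} holds.

For the last claim, draw the off-diagonal entries $a_{jl}$ of $A_o$ independently and uniformly from $\{0,1,-1\}$, and take $\Sigma=A_o+A_o^T$. Then
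\begin{align*}
H_{jj}&=\textstyle\sum_{m\ne j}a_{jm}(a_{jm}+a_{mj}),\\
H_{jl}&=\kappa\Sigma_{jl}+\textstyle\sum_{m\ne j,l}a_{jm}(a_{ml}+a_{lm}).
\end{align*}
Each sum has independent bounded terms, with means $2/3$ and $0$, respectively. By Hoeffding's inequality and a union bound, $H_{jj}>N_o/2>|H_{jl}|$ for all $l\ne j$ with probability tending to one.
\end{proof}

Case 1) puts no limit on how many topics each topic depends on. It applies to the saturations in the examples of \cite{osc}, for which $\kappa=2$, whenever $-2$ is not an eigenvalue of $A_o$. Case 2) covers all undirected belief systems and all negative directed cycles of length at least three.

On the other side, a twist with enough slack gives stronger conclusions than Theorem~\ref{thm:main}. Consider the condition that some skew-symmetric $\Omega\ne0$ satisfies
\begin{equation}\label{eq:strong}
(\Omega A_o)_{jj}>\sum_{l\ne j}\big(\kappa|\Omega_{jl}|+|(\Omega A_o)_{jl}|\big)
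\end{equation}
for every $j$ in the set $\mathcal T$ of indices of nonzero rows of $\Omega$.

\begin{proposition}[Belief systems that keep oscillating]\label{prop:osc}
Let the communication graph be undirected and weighted.

1) If \eqref{eq:strong} holds and $Q$ is nonsingular, then \eqref{eq:model} oscillates for all sufficiently large $u$. The gains need not be proportional.

2) If \eqref{eq:strong} holds and the gains are proportional, then \eqref{eq:model} oscillates for all $u>\bar u$, where $\bar u$ does not depend on the communication graph or on its size.

3) Suppose that $A_o$ is skew-symmetric and nonsingular, the gains are proportional, and $S_2(\delta y/\gamma)>\|A_o^{-1}\|S_1(y)$ for all $y>0$. Then $\Zz=0$ is the only equilibrium, and \eqref{eq:model} oscillates for every $u>u^*$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:recip} with $W=Q$ and $v_i=\Zz_i$. At an equilibrium this gives
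\begin{equation}\label{eq:balance}
\sum_i\sum_{j\in\mathcal T}q_{ij}\big(\Omega S_1(p_i)+\Omega A_oS_2(q_i)\big)_j=0 .
\end{equation}
The factor that multiplies $q_{ij}$ is bounded. Under \eqref{eq:strong}, once $|q_{ij}|$ is large, this factor has the sign of $q_{ij}$ and is bounded away from zero, whatever its other arguments are. So each term is at least $c_1(|q_{ij}|-c_2)$, where $c_1,c_2>0$ depend only on $\Omega,A_o,S_1,S_2$. The mean of $|q_{ij}|$ over all $i$ and all $j\in\mathcal T$ is therefore at most $c_2$.

1) Since $p_{ij}=\sum_k(PQ^{-1})_{ik}q_{kj}$, the numbers $p_{ij}$ with $j\in\mathcal T$ are bounded uniformly over all $u$ and all equilibria. By \eqref{eq:trace}, $\tr J>0$ at every equilibrium when $u$ is large.

2) We have $|\mathcal T|\ge2$, so at least $N_a$ of the $q_{ij}$ satisfy $|q_{ij}|\le2c_2$. As $p_{ij}=\gamma q_{ij}/\delta$,
\[
\tr J\ge N_a\big(u\alpha S_1'(2c_2\gamma/\delta)-dN_o\big).
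\]
This is positive for $u>\bar u=dN_o/(\alpha S_1'(2c_2\gamma/\delta))$.

3) Take $\Omega=A_o^{-1}$. Since $S_1$ is odd and increasing, $|aS_1(b)|+|bS_1(a)|\le aS_1(a)+bS_1(b)$ for all real $a,b$. Summing over pairs of topics with the weights $|\Omega_{jl}|$ gives $|p_i^T\Omega S_1(p_i)|\le\|\Omega\|\,p_i^TS_1(p_i)$. Then \eqref{eq:balance} implies
\[
\sum_{i,j}p_{ij}\big(S_2(\delta p_{ij}/\gamma)-\|\Omega\|S_1(p_{ij})\big)\le0 .
\]
Each term is positive unless $p_{ij}=0$. Hence all $p_i$ and $q_i$ vanish, and $\Zz=0$.
\end{proof}

Finally, we compare Theorem~\ref{thm:main} with what happens when relationships need not be reciprocal, and when there are none.

\begin{proposition}[Directed graphs and isolated agents]\label{prop:other}
1) If directed graphs are allowed, the conclusion of Theorem~\ref{thm:main}, part 1), holds for every belief system, with a strongly connected cooperative graph.

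2) Let $\kappa<1$ and $N_a=1$. If some sign vector satisfies $x_j(A_ox)_j\ge0$ for all $j$, then the isolated agent settles the belief system. Otherwise \eqref{eq:model} oscillates for all sufficiently large $u$. For fixed rational $\kappa<1$, deciding whether the agent settles it is NP-complete.
\end{proposition}

\begin{proof}
1) Choose sign vectors $x_1,\dots,x_{N_o}$ that form a basis. The vectors $Bx_k$ also form a basis, so $x_i=\sum_kW_{ik}Bx_k$ for some real $W$. The construction in the Appendix uses the symmetry of $W$ only to make the graph undirected.

2) Since $(A_ox)_j$ is an integer and $0<\kappa<1$, the conditions $x_j(A_ox)_j\ge0$, $x_j(Bx)_j\ge0$, and $x_j(Bx)_j>0$ are equivalent. The first two claims follow from Lemma~\ref{lem:sat} with $P=\alpha$ and $Q=\beta$, and they place the problem in NP.

For hardness, take a 3-SAT formula with three distinct variables in each clause. Create a topic for each variable and a reference topic $0$, none of which depends on any topic. For a clause with literals $\ell_1,\ell_2,\ell_3$, each of the form $\pm x_j$, create topics $a,b,c$ with
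\begin{gather*}
(A_ox)_a=x_0+\ell_1+\ell_2+\ell_3,\\
(A_ox)_b=x_0+x_a-x_c,\qquad (A_ox)_c=x_b .
\end{gather*}
Replacing $x$ by $-x$ if necessary, assume $x_0=1$. The conditions at $b$ and $c$ hold exactly when $x_a=x_b=x_c=1$. The condition at $a$ then says that some literal equals $1$. So a suitable $x$ exists if and only if the formula is satisfiable.
\end{proof}

Hardness results of this type are classical for threshold networks \cite{floreen}. Part 2) is included for contrast: the question becomes tractable when one agent is replaced by a freely chosen group.

\section{Examples}\label{sec:ex}

In the first two examples, $S_1(y)=\tanh y$ and $S_2(y)=2\tanh(y/2)$, so that $\kappa=1/2$. The gains are $\alpha=1$, $\beta=\gamma=2$, and $\delta=4$. The eigenvalues at the neutral state are $-d+u(1+2\lambda)(1+2\mu)$. In both examples $A_o$ has no real eigenvalue, and $\lambda\ne-1/2$ because $\lambda$ is an algebraic integer. So on an undirected graph none of these eigenvalues is real, and no branch of equilibria ever bifurcates from the neutral state. The two examples nevertheless have opposite outcomes.

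\subsection{Two topics: oscillation on every undirected graph}

Let $A_o=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the negative cycle on two topics. We have $\|A_o^{-1}\|=1$ and $S_2(2y)=2S_1(y)$. By Proposition~\ref{prop:osc}, part 3), beliefs oscillate on every undirected graph for every $u>u^*$.

For any $\kappa<1$, the matrix $A_o^{-1}$ is a nonsingular twist of $B$ and satisfies \eqref{eq:strong}. The threshold $\kappa=1$ in Proposition~\ref{prop:pass} is therefore sharp. The same is true of every skew-symmetric belief system with $A_oA_o^T=mI$ and $m\geq1$, because then $\|A_o^{-1}\|=1$.

\subsection{Four topics: eight cooperative agents settle}

Let $A_ox=(-x_4,x_1,x_2,x_3)$, the negative cycle on four topics. No sign vector satisfies $A_ox=x$, so an isolated agent oscillates at high attention by Proposition~\ref{prop:other}.

Index eight agents by $\mathbb{Z}_8$ and join agent $i$ to agents $i\pm1$ and $i+4$. The leading eigenvalues at the neutral state come from $\lambda=3$ and $\mu=e^{\pm\mathrm{i}\pi/4}$. By \cite[Theorem IV.3]{osc}, the neutral state loses stability in a Hopf bifurcation at $u^*=d/(7+7\sqrt2)$.

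Now assign to agent $i$ the sign vector $A_o^i\one$, which is well defined because $A_o^4=-I$. With $z=2B\one=(-1,3,3,3)$,
\begin{align*}
2\sum_kP_{0k}BA_o^k\one&=z+2(A_oz+A_o^{-1}z-z)\\
&=(1,1,9,5).
\end{align*}
This vector has the signs assigned to agent $0$. Multiplying by the signed permutation $A_o^i$ gives the same conclusion for agent $i$. Since $Q=2P$, Lemma~\ref{lem:sat} yields a stable equilibrium for all large $u$. The agents all cooperate, and they come to rest at eight different belief vectors.

\subsection{Six topics: failure after merging}

Let $C$ be a $3\times3$ cyclic permutation matrix, let $E=\one\one^T$, and take $A_o=\left(\begin{smallmatrix}C&E\\-E&C\end{smallmatrix}\right)$ with any $\kappa<1$. The matrix $\Omega=I_2\otimes(C^T-C)$ is a twist, since
\[
\Omega B=I_2\otimes\big(I-\kappa C-(1-\kappa)C^T\big).
\]
Its kernel contains $\one$, so the test merges each triple of topics and continues with $3\left(\begin{smallmatrix}1+\kappa&3\\-3&1+\kappa\end{smallmatrix}\right)$. This matrix has the nonsingular twist $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so the belief system fails.

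\section*{Appendix: proof of Theorem~\ref{thm:main}}

1) By Proposition~\ref{prop:twist}, $B$ has a settlement $x_1,\dots,x_m,W$. The conditions \eqref{eq:settlement} are strict and homogeneous in $W$, so after perturbing and scaling we may assume that $W$ is a symmetric integer matrix.

We first remove negative weights. Put $x_{m+i}=-x_i$ and $y_{m+i}=-y_i$. Let $\widetilde W=I_2\otimes W+c\one\one^T$, where the integer $c$ is so large that all entries are positive. Because $\sum_{k=1}^{2m}Bx_k=0$,
\[
\sum_{k=1}^{2m}\widetilde W_{ik}Bx_k=y_i\quad\text{for }1\le i\le2m .
\]

Next we replace weights by numbers of neighbors. Take integers $t\ge1$ and $N>2t\max_{i,k}\widetilde W_{ik}$. The agents are the pairs $(i,a)$ with $1\le i\le 2m$ and $a\in\mathbb{Z}_N$. Place an edge of weight $1$ from $(i,a)$ to $(k,b)$ when
\[
a-b\in\{\pm1,\dots,\pm t\widetilde W_{ik}\}\pmod N .
\]
This graph has no loops and is strongly connected. It is undirected because $\widetilde W$ is symmetric. Agent $(i,a)$ has exactly $2t\widetilde W_{ik}$ neighbors with first index $k$.

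Assign the sign vector $x_i$ to every agent $(i,a)$. For this agent, the sums in \eqref{eq:margin} are the entries of
\[
\alpha Bx_i+2t\gamma y_i\quad\text{and}\quad\beta Bx_i+2t\delta y_i .
\]
We have $\min_{i,j}x_{ij}y_{ij}>0$, and $w$ lies between two positive constant multiples of $t$. Hence \eqref{eq:margin} holds for all large $t$, with a constant $\theta>0$ that does not depend on $t$. Choose $t$ so large that also $u_0w\ge c_\theta$. Part 1) of Lemma~\ref{lem:sat} then applies for every $u\ge u_0$.

2) Since the belief system fails, $\kappa<1$ by case 1) of Proposition~\ref{prop:pass}, whose proof does not use the theorem. Suppose that on some undirected graph, \eqref{eq:model} fails to oscillate for arbitrarily large values of $u$. Part 2) of Lemma~\ref{lem:sat} gives sign vectors with $x_{ij}y_{ij}\ge0$ for all $i,j$, where
\[
y_{ij}=\alpha(Bx_i)_j+\gamma\sum_k(A_a)_{ik}(Bx_k)_j .
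\]
The coefficients of $\alpha$ and $\gamma$ here lie in $\mathbb{Q}(\kappa)$. The coefficient of $\alpha$ is an integer plus or minus $\kappa$, so it is not zero. Since $\alpha/\gamma\notin\mathbb{Q}(\kappa)$, no $y_{ij}$ vanishes. Thus the $x_i$ and $W=P$ form a settlement of $B$. By Proposition~\ref{prop:twist} the belief system passes, which is a contradiction.

3) A nonzero dominant matrix has positive trace. So a nonsingular $F\in\R^{n\times n}$ has a twist if and only if the linear constraints
\begin{gather*}
\Omega^T=-\Omega,\qquad\tr(\Omega F)=1,\qquad(\Omega F)_{jj}\ge\sum_{l\ne j}s_{jl},\\
-s_{jl}\le(\Omega F)_{jl}\le s_{jl}\quad(l\ne j)
\end{gather*}
are feasible in the $O(n^2)$ unknowns $\Omega_{jl}$ and $s_{jl}$. Each merging step lowers $n$ by at least two, and no program is needed for $n=1$. Hence at most $N_o/2$ programs are solved.

Case 2) of Proposition~\ref{prop:twist} occurs exactly when one coordinate vanishes on all of $\ker\Omega$. Otherwise $R$ is determined by $\ker(\Omega F)$, up to the order and signs of its columns, which do not affect the existence of a settlement. Both steps reduce to Gaussian elimination. In every round, each entry of $F$ is a signed sum of at most $N_o^2$ entries of $B$. For rational $\kappa$ all programs therefore have polynomial size, and the test runs in polynomial time.

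The final assertion follows from 1) and 2), because gains as in 2) exist and a system that oscillates has no exponentially stable equilibrium. \qed

\begin{thebibliography}{99}

\bibitem{osc}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Sustained oscillations in multi-topic belief dynamics over signed networks,'' arXiv:2210.00353, 2022.

\bibitem{multi}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Multi-topic belief formation through bifurcations over signed social networks,'' arXiv:2308.02755, 2023.

\bibitem{tunable}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp. 1415--1430, 2023.

\bibitem{ermentrout}
G.~B. Ermentrout and N.~Kopell, ``Oscillator death in systems of coupled neural oscillators,'' \emph{SIAM J. Appl. Math.}, vol.~50, pp. 125--146, 1990.

\bibitem{koseska}
A.~Koseska, E.~Volkov, and J.~Kurths, ``Oscillation quenching mechanisms: Amplitude vs.\ oscillation death,'' \emph{Physics Reports}, vol. 531, pp. 173--199, 2013.

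\bibitem{schneider}
I.~Schneider \emph{et al.}, ``Stable and transient multi-cluster oscillation death in nonlocally coupled networks,'' arXiv:1507.01918, 2015.

\bibitem{nozari}
E.~Nozari, R.~Planas, and J.~Cort\'es, ``Structural characterization of oscillations in brain networks with rate dynamics,'' arXiv:2103.00134, 2021.

\bibitem{stiemke}
E.~Stiemke, ``\"Uber positive L\"osungen homogener linearer Gleichungen,'' \emph{Math. Ann.}, vol.~76, pp. 340--342, 1915.

\bibitem{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, pp. 311--337, 2019.

\bibitem{hirsch}
M.~W. Hirsch, ``Saturation at high gain in discrete time recurrent networks,'' \emph{Neural Networks}, vol.~7, pp. 449--453, 1994.

\bibitem{khatri}
C.~G. Khatri and S.~K. Mitra, ``Hermitian and nonnegative definite solutions of linear matrix equations,'' \emph{SIAM J. Appl. Math.}, vol.~31, pp. 579--585, 1976.

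\bibitem{hart}
S.~Hart and D.~Schmeidler, ``Existence of correlated equilibria,'' \emph{Math. Oper. Res.}, vol.~14, pp. 18--25, 1989.

\bibitem{myerson}
R.~B. Myerson, ``Dual reduction and elementary games,'' \emph{Games Econ. Behav.}, vol.~21, pp. 183--202, 1997.

\bibitem{damato}
F.~J. D'Amato, M.~A. Rotea, A.~V. Megretski, and U.~T. J\"onsson, ``New results for analysis of systems with repeated nonlinearities,'' \emph{Automatica}, vol.~37, pp. 739--747, 2001.

\bibitem{floreen}
P.~Flor\'een and P.~Orponen, ``On the computational complexity of analyzing Hopfield nets,'' \emph{Complex Systems}, vol.~3, pp. 577--587, 1989.

\end{thebibliography}

\end{document}
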